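# Spurious Local Minima of the Energy Distance and Other Kernel Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the maximum mean discrepancy (MMD) between $N$ equally weighted particles and a fixed target. For the energy distance, it has been open whether all local minima become accurate as $N\to\infty$, and whether the associated Wasserstein gradient flow converges globally. We answer both questions negatively in every dimension $d\ge14$. For an open set of targets, which includes Gaussian mixtures, there are local minima whose error is bounded below independently of $N$, and the flow fails to converge from an open set of initial measures. The same holds for the Laplace kernel, and for the Gaussian kernel already when $d\ge2$. In contrast, in dimensions two and three, all local minima of the energy distance converge to the target whenever it has a bounded density and a finite first moment.

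## 1. Introduction

Replacing a probability measure by finitely many equally weighted points is a basic step in numerical integration, data compression and generative modeling. Let $\mathbb P_1$ denote the probability measures on $\mathbb R^d$ with a finite first moment. A kernel $k$ defines the discrepancy [11]

$$\mathrm{MMD}^2(\mu,\nu)=\iint k(x-y)\,d(\mu-\nu)(x)\,d(\mu-\nu)(y).$$

Given a *target* $\nu\in\mathbb P_1$, the points are commonly selected by solving

$$\operatorname*{minimize}_{X=(x_1,\dots,x_N)\in(\mathbb R^d)^N}\ E_N(X):=\mathrm{MMD}^2(\mu_X,\nu),\qquad \mu_X:=\frac1N\sum_{i=1}^N\delta_{x_i}.\tag{1.1}$$

Gradient descent on (1.1) and its many-particle limit are both described, in continuous time, by the MMD flow [1]

$$\partial_t\mu_t+\operatorname{div}(\mu_t\,v_{\mu_t,\nu})=0,\qquad v_{\mu,\nu}(x):=-\int_{y\ne x}\nabla k(x-y)\,d(\mu-\nu)(y).\tag{1.2}$$

Our main interest is the *energy distance* [19], given by $k(x)=-|x|$. Its minimizers are known as support points [16], and its flow is used as a generative model [12]. Problem (1.1) is not convex, so algorithms can only be expected to reach local minima. However, the forces of this kernel do not decay with distance, and descent appears to succeed in practice. This leads to two questions. Do all local minima approach a regular target as $N$ grows? Does (1.2) converge to such a target from every smooth positive initial density?

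Section 1.1 states our answers, Section 1.2 relates them to earlier work, and Section 1.3 describes the layout of the proofs.

### 1.1. Summary of contributions

The negative result holds for the following class of kernels.

**Assumption 1.1.** We have $d\ge2$. The kernel $k$ is radial, Lipschitz with constant $L$, and $C^1$ away from the origin. Moreover

$$\mathrm{MMD}^2(\mu,\nu)=\int|\hat\mu(\xi)-\hat\nu(\xi)|^2\,\omega(\xi)\,d\xi\qquad\text{for all }\mu,\nu\in\mathbb P_1 .$$

Here $\omega$ has a positive lower bound on each bounded set, $\int\min(1,|\xi|^2)\,\omega\,d\xi<\infty$, and $\omega(\xi)\le C|\xi|^{-2s}$ for $|\xi|\ge1$, with some $s>7$.

The energy distance and the Laplace kernel $e^{-|x|}$ have $s=(d+1)/2$, so they qualify when $d\ge14$. The Gaussian and inverse multiquadric kernels qualify for every $d\ge2$ and every bandwidth. See [19, 20] for these Fourier transforms.

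By a *solution* of (1.2) we mean a curve in $\mathbb P_1$ along which $\mathrm{MMD}(\mu_t,\nu)$ does not increase, and which satisfies

$$\int\psi\,d\mu_t-\int\psi\,d\mu_0=\int_0^t\!\!\int\nabla\psi\cdot v_{\mu_\tau,\nu}\,d\mu_\tau\,d\tau\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^d).\tag{1.3}$$

This definition allows both densities and particle systems.

**Main Theorem 1.** *Under Assumption 1.1 there are $\mu_*,\nu_*\in\mathbb P_1$ and constants $\delta,c,N_0>0$ such that the following holds for every $\nu\in\mathbb P_1$ with $\mathrm{MMD}(\nu,\nu_*)\le\delta$.*

*(i) For every $N\ge N_0$, problem (1.1) has a local minimizer $X$ with $\mathrm{MMD}(\mu_X,\nu)\ge c$.*

*(ii) Every solution of (1.2) with $\mathrm{MMD}(\mu_0,\mu_*)\le\delta$ satisfies $\mathrm{MMD}(\mu_t,\nu)\ge c$ for all $t\ge0$.*

In low dimensions the energy distance has no such local minima.

**Main Theorem 2.** *Let $k(x)=-|x|$ and $d\in\{2,3\}$. Suppose that $\nu\in\mathbb P_1$ satisfies*

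$$\nu(B(x,r))\le\Lambda r^\gamma\quad\text{for all }x\text{ and }r>0,\text{ with some }\gamma>1 .\tag{1.4}$$

*Then, in the Wasserstein distance $W_1$,*

$$\sup\{W_1(\mu_X,\nu): X\text{ is a local minimizer of }E_N\}\to0\qquad\text{as }N\to\infty.$$

Four comments help to interpret these statements.

1. Since $\mathrm{MMD}^2\le2LW_1$, the neighborhoods in Main Theorem 1 contain finite Gaussian mixtures, smooth compactly supported densities and empirical measures. The failure therefore does not depend on symmetry, singular densities or disconnected supports.
2. Independent sampling shows that the global minimum of the MMD is $O(N^{-1/2})$. The local minima in (i) do not improve with $N$ at all.
3. Condition (1.4) holds for every bounded density and for area measure on a compact smooth surface. It requires no lower bound on the density, and the theorem requires no closeness to the target. The conclusion is false for $\gamma=1$ (Remark 2.10).
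4. We do not settle the energy distance for $4\le d\le13$. The constants in Main Theorem 1 are not explicit, and Main Theorem 2 gives no rate.

The counterexample comes from kernel interpolation. In two variables, unlike in one, a polynomial can be determined by its values and gradients at its own local minima. A kernel interpolant of a rescaled copy of these data then has the same local minima. We realize this interpolant as the potential felt by the particles, whose wells trap the wrong amounts of mass.

### 1.2. Relevant literature

#### 1.2.1. Support points and kernel quadrature

Consistency and rates for *global* minimizers of (1.1) were obtained in [4, 16, 21]. Chen, Karvonen, Kanagawa, Briol and Oates [5] point out that algorithms only find local minima, and ask why these perform well. Their super-convergence theorem concerns stationary configurations whose MMD is required to vanish. Main Theorem 1 shows that local minimality does not imply this requirement. Logarajah, Knoblauch and Sharrock [15] study whether more particles remove poor local minima of the weighted problem. Here the weights are fixed.

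#### 1.2.2. MMD flows in machine learning

Arbel, Korba, Salim and Gretton [1] proved convergence of (1.2) for smooth kernels under a condition on the trajectory, and observed stagnation numerically. For the energy distance on the line, the problem is convex in the quantile function [10].

Boufadène and Vialard [3] proved global convergence results for the Coulomb kernel and ruled out spurious local minima in the Wasserstein geometry. There is no conflict with our result, because a Wasserstein neighborhood allows a small mass to jump a long way, which a local move of the particles does not. Flows and particle dynamics for energy kernels are also studied in [17].

The closest work is that of Chizat, Colombo, Colombo and Fernández-Real [6]. They prove *local* convergence on the torus for Sobolev kernels, including those with the singularity of the energy distance, and leave global convergence open. Citing the local minima of finite ReLU networks found in [18], they suggest that locality may be necessary, although all their experiments converged. Remark 2.7 confirms that it is necessary for $s>7$.

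Stationary configurations forced by a symmetry of the target are well known; see for example [13]. The configurations constructed here are local minimizers and survive all small perturbations of the target.

#### 1.2.3. Connections to approximation and potential theory

Several classical ideas enter the proofs. Kernel interpolants on shrinking point sets approach polynomial interpolants [8]. We prove the form we need by the usual combination of the minimum norm property and local polynomial approximation [20]. Our polynomial is a perturbation of a nonnegative sextic with ten zeros, a type of example that goes back to Robinson; see [7].

For Main Theorem 2, the use of the Laplacian as a stability test goes back to Earnshaw and appears for interaction energies in [2]. The auxiliary function in Proposition 2.9 is adapted from Duffin's maximum principle for biharmonic functions [9].

### 1.3. Outline

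Section 2.1 collects preliminaries. Sections 2.2 and 2.3 prove Main Theorem 1, and Section 2.4 proves Main Theorem 2. Section 3 lists the questions that remain.

## 2. Theory

### 2.1. Brief review of mean embeddings

Assumption 1.1 is in force until Section 2.4. Regard $\mathcal H=L^2(\omega\,d\xi)$ as a real Hilbert space and put $m(\mu)=\hat\mu-1\in\mathcal H$. Then $\mathrm{MMD}(\mu,\nu)=\|m(\mu)-m(\nu)\|$.

The *witness function* $f_{\mu,\nu}=k*(\mu-\nu)$ is $2L$-Lipschitz and is bounded by $LW_1(\mu,\nu)$. Polarization gives

$$\int f_{\mu,\nu}\,d(\rho-\rho')=\langle m(\mu)-m(\nu),\,m(\rho)-m(\rho')\rangle\qquad\text{for }\rho,\rho'\in\mathbb P_1.\tag{2.1}$$

Convergence in MMD within $\mathbb P_1$ implies weak convergence. Indeed, the lower bound on $\omega$ gives convergence against all functions with Fourier transform in $C_c^\infty$. These are dense in $C_0(\mathbb R^d)$, and the limit is a probability measure.

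Write $x=(x',x_d)$ and $z(x)=(|x'|,x_d)$. For $z=(r,t)$ with $r>1/2$, let $\lambda_z$ be the uniform probability measure on the $(d-2)$-sphere $\{x:z(x)=z\}$, and set

$$\Phi(z):=m(\lambda_z),\qquad h_u(z):=\langle u,\Phi(z)\rangle\quad(u\in\mathcal H).$$

If $\mu$ and $\nu$ are mixtures of such measures, then $f_{\mu,\nu}$ is constant on each sphere. By (2.1),

$$f_{\mu,\nu}(x)=h_{m(\mu)-m(\nu)}(z(x))+f_{\mu,\nu}(0).\tag{2.2}$$

Averaging over spheres smooths the kernel. The next lemma is the only place where $s>7$ is used.

**Lemma 2.1.** *The map $\Phi:\{r>1/2\}\to\mathcal H$ is $C^6$. For distinct points $z_1,\dots,z_n$, the vectors $\partial^\alpha\Phi(z_j)$ with $1\le|\alpha|\le6$ and $1\le j\le n$ are linearly independent.*

*Proof.* We have $\hat\lambda_z(\xi)=J(r|\xi'|)e^{-it\xi_d}$, where $J$ is the radial Fourier transform of the uniform measure on $S^{d-2}$. By the standard Bessel asymptotics, $J$ and each of its derivatives are $O((1+y)^{-(d-2)/2})$ at $y\ge0$. Hence

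$$|\partial_z^\alpha\hat\lambda_z(\xi)|\le C|\xi|^{|\alpha|}(1+|\xi'|)^{-(d-2)/2},\qquad1\le|\alpha|\le6 .$$

The right side belongs to $\mathcal H$. On $|\xi|\le1$ it is $O(|\xi|)$. On $|\xi|\ge1$, polar coordinates in $\xi'$ bound its squared norm by

$$C\int_{\eta\in\mathbb R^2,\ |\eta|\ge1}|\eta|^{12-2s}\,d\eta<\infty .$$

Dominated convergence gives $\Phi\in C^6$.

Suppose $\sum c_{j\alpha}\partial^\alpha\Phi(z_j)=0$. Since $\omega>0$, the compactly supported distribution $\sum c_{j\alpha}\partial_z^\alpha\lambda_z|_{z=z_j}$ vanishes. Testing it against $\chi(z(x))$ gives $\sum c_{j\alpha}\partial^\alpha\chi(z_j)=0$ for every $\chi\in C_c^\infty(\{r>0\})$. Hence all coefficients vanish. ∎

### 2.2. Construction of a stable equilibrium

Let $\Pi_6$ be the space of polynomials on $\mathbb R^2$ of degree at most six. Call a finite set *determining* if the only $p\in\Pi_6$ with $p=0$ and $\nabla p=0$ on the set is $p=0$. A local minimum is *nondegenerate* if the Hessian there is positive definite.

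**Lemma 2.2.** *Some $F\in\Pi_6$ has ten nondegenerate local minima that form a determining set.*

*Proof.* In polar coordinates define

$$\begin{aligned}F_0&=11r^6-54r^5\cos5\theta+75r^4-48r^2+16\\&=(r-1)^2(r-2)^2(11r^2+12r+4)+54r^5(1-\cos5\theta).\end{aligned}$$

This polynomial has nondegenerate minima, of value zero, on the set $Z=\{r\in\{1,2\},\ \cos5\theta=1\}$.

Rotation by $2\pi/5$ preserves $Z$. We may therefore split complex polynomials by their angular frequency modulo five and treat each class separately, at the two points $r\in\{1,2\}$, $\theta=0$. Classes 3 and 4 are the conjugates of classes 2 and 1. We use Descartes' rule in the following form: a nonzero combination of four monomials has at most three positive zeros, counted with multiplicity.

*Step 1: if $p=0$ and $\nabla p=0$ on $Z$, then $p$ is a multiple of $F_0$.*

Class 0 is spanned by $1,r^2,r^4,r^6,r^5\cos5\theta$ and $r^5\sin5\theta$. The angular derivative eliminates the last term. Subtract a multiple of $F_0$ to eliminate $r^6$. On $\theta=0$ there remain four monomials and two double zeros, so the remainder vanishes.

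Class 1 consists of the polynomials $Ae^{i\theta}+Be^{-4i\theta}+c\,r^6e^{6i\theta}$, with $A\in\operatorname{span}(r,r^3,r^5)$ and $B\in\operatorname{span}(r^4,r^6)$. The value and the angular derivative give

$$A+B+cr^6=A-4B+6cr^6=0\qquad\text{at }r=1,2 .$$

Thus $B=cr^6$ at both radii, and hence identically. Then $A+2cr^6$ has four monomials and two double zeros, so everything vanishes.

Class 2 consists of the polynomials

$$Ae^{2i\theta}+Be^{-3i\theta},\qquad A\in\operatorname{span}(r^2,r^4,r^6),\quad B\in\operatorname{span}(r^3,r^5).\tag{2.3}$$

Here $A+B=2A-3B=0$ at both radii, so $B\equiv0$. Then $A$ has two double zeros and vanishes as well.

*Step 2: for $\ell=(r^2-1)r^2\cos2\theta$, no $p\in\Pi_6$ satisfies $p=\ell$ and $\nabla p=0$ on $Z$.*

The component (2.3) of such a $p$ would have $A+B=0$ at $r=1$ and $A+B=6$ at $r=2$. It would also have $2A=3B$ and $A'+B'=0$ at both radii. Omitting the last condition at $r=2$, these equations force

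$$B=\tfrac1{10}r^3(r^2-1),\qquad A=\tfrac1{30}r^2(r^2-1)(4r^2-7).$$

Both functions have positive derivative at $r=2$, which contradicts the omitted condition.

*Step 3: perturbation.* For small $\varepsilon$, the polynomial $F_0+\varepsilon\ell$ has a set $Z_\varepsilon$ of ten nondegenerate local minima within $O(\varepsilon)$ of $Z$. Let $J_\varepsilon p$ list the values and gradients of $p$ on $Z_\varepsilon$. Then

$$J_\varepsilon F_0=-\varepsilon\,(0,\nabla\ell|_Z)+O(\varepsilon^2).$$

Fix a complement $Q$ of $\mathbb RF_0$ in $\Pi_6$. By Step 1, $J_\varepsilon$ is injective on $Q$, with a uniform bound on its inverse for small $\varepsilon$.

Suppose $Z_\varepsilon$ fails to be determining along a sequence $\varepsilon\downarrow0$. After normalization, $J_\varepsilon(F_0+q_\varepsilon)=0$ for some $q_\varepsilon\in Q$, and so $q_\varepsilon=O(\varepsilon)$. A limit point $q$ of $q_\varepsilon/\varepsilon$ satisfies $q=0$ and $\nabla q=\nabla\ell$ on $Z$. Then $p=\ell-q$ contradicts Step 2. We may thus take $F=F_0+\varepsilon\ell$ for any small $\varepsilon>0$. ∎

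We next transfer these minima to a kernel interpolant.

**Proposition 2.3.** *There are distinct points $z_1,\dots,z_{10}$, scalars $a_j$ with $\sum_ja_j=0$, and vectors $b_j\in\mathbb R^2$ such that, for*

$$w=\sum_{j=1}^{10}\big(a_j\Phi(z_j)+b_j\cdot\nabla\Phi(z_j)\big),\tag{2.4}$$

*the function $h_w$ has a nondegenerate local minimum at every $z_j$.*

*Proof.* Let $\zeta_1,\dots,\zeta_{10}$ be the minima from Lemma 2.2, and let $D$ be a closed disc containing them in its interior. Put $z_0=(1,0)$. By Lemma 2.1 and Taylor's theorem, as $\varepsilon\downarrow0$,

$$\varepsilon^{-6}h_u(z_0+\varepsilon\zeta)=\sum_{|\alpha|\le6}\varepsilon^{|\alpha|-6}\langle u,\partial^\alpha\Phi(z_0)\rangle\frac{\zeta^\alpha}{\alpha!}+o(1)\|u\|\quad\text{in }C^2(D),\tag{2.5}$$

uniformly in $u\in\mathcal H$.

By linear independence, there is a bounded family $u_\varepsilon\in\mathcal H$ with

$$\langle u_\varepsilon,\partial^\alpha\Phi(z_0)\rangle=\varepsilon^{6-|\alpha|}\partial^\alpha F(0),\qquad1\le|\alpha|\le6 .$$

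For $u=u_\varepsilon$, the function (2.5) converges to $F$ in $C^2(D)$, up to additive constants. It therefore has critical points $\zeta_j^\varepsilon\to\zeta_j$. Set $z_j=z_0+\varepsilon\zeta_j^\varepsilon$.

Let $w$ be the orthogonal projection of $u_\varepsilon$ onto the span of the vectors $\Phi(z_j)-\Phi(z_1)$, $\partial_1\Phi(z_j)$ and $\partial_2\Phi(z_j)$. It has the form (2.4). The residual $e=u_\varepsilon-w$ satisfies $\|e\|\le\|u_\varepsilon\|$. By orthogonality, $h_e$ has zero gradient and a common value $\bar h$ at the ten points.

Apply (2.5) to $e$. It gives

$$\varepsilon^{-6}\big(h_e(z_0+\varepsilon\zeta)-\bar h\big)=p_\varepsilon(\zeta)+o(1)\quad\text{in }C^2(D),$$

where $p_\varepsilon\in\Pi_6$ has values and gradients $o(1)$ at the points $\zeta_j^\varepsilon$. These points converge to a determining set, so $p_\varepsilon\to0$. Since $h_w=h_{u_\varepsilon}-h_e$, we obtain

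$$\nabla h_w(z_j)=0,\qquad\nabla^2h_w(z_j)=\varepsilon^4\big(\nabla^2F(\zeta_j)+o(1)\big).$$

Any sufficiently small $\varepsilon$ gives the claim. ∎

The vector (2.4) is an infinitesimal change of the masses and positions of ten spheres. We now make this change finite.

**Proposition 2.4.** *Let $\mu_*=\frac1{10}\sum_j\lambda_{z_j}$. There is a probability measure $\nu_*=\sum_jp_j\lambda_{y_j}$ such that $h_*:=h_{m(\mu_*)-m(\nu_*)}$ has a nondegenerate local minimum at every $z_j$. In particular, $e_*:=\mathrm{MMD}(\mu_*,\nu_*)>0$.*

*Proof.* For $\tau\in\mathbb R$ and $y=(y_1,\dots,y_{10})$ put

$$G(\tau,y)=\frac1{10}\sum_j\Phi(z_j)-\sum_j\Big(\frac1{10}-\tau a_j\Big)\Phi(y_j).$$

The twenty equations $\langle G(\tau,y),\nabla\Phi(z_i)\rangle=0$ hold at $\tau=0$, $y_j=z_j$. Their Jacobian in $y$ is $-\frac1{10}$ times the Gram matrix of the first derivatives of $\Phi$ at the $z_j$. This matrix is invertible by Lemma 2.1, so the implicit function theorem gives a $C^1$ solution $y(\tau)$.

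The derivative of $G(\tau,y(\tau))$ at zero is orthogonal to all these first derivatives, and so is $w$. The difference of the two vectors lies in the span of the same derivatives, and therefore vanishes. Thus $G(\tau,y(\tau))/\tau\to w$.

For small $\tau>0$, take $p_j=\frac1{10}-\tau a_j>0$ and $y_j=y_j(\tau)$. Then $\nabla h_*(z_j)=0$, and $\nabla^2h_*(z_j)=\tau(\nabla^2h_w(z_j)+o(1))$ is positive definite. ∎

### 2.3. Stability analysis

Choose $\varrho>0$ so small that:

- the discs $|z-z_j|\le2\varrho$ are disjoint and lie in $\{r>1/2\}$;
- $(z-z_j)\cdot\nabla h_*(z)>0$ whenever $0<|z-z_j|\le2\varrho$;
- no $y_i$ lies in any annulus $\varrho\le|z-z_j|\le2\varrho$.

Put $d_j(x)=|z(x)-z_j|$, and define the compact tubes and collars

$$T_j=\{d_j\le\varrho\},\qquad C_j=\{\varrho\le d_j\le2\varrho\}.$$

On $C_j$, let $n=\nabla d_j$ be the outward unit vector. Write $f_*=f_{\mu_*,\nu_*}$. By (2.2), $n\cdot\nabla f_*>0$ on the collars, and the collars do not meet the supports of $\mu_*$ and $\nu_*$.

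Finally, let $\psi_j=\psi(d_j)$. Here $\psi$ is smooth and nonincreasing, equals one on $[0,\varrho]$, and vanishes on $[2\varrho,\infty)$.

**Proposition 2.5.** *There is $\eta\in(0,\frac1{10})$ with the following property. Suppose that $\mu,\nu\in\mathbb P_1$ satisfy*

$$\mathrm{MMD}(\nu,\nu_*)\le\eta,\qquad\mathrm{MMD}(\mu,\nu)\le e_*+2\eta,\qquad\int\psi_j\,d\mu\ge\frac1{10}-\eta\ \text{ for all }j.\tag{2.6}$$

*Then $\mathrm{MMD}(\mu,\nu)\ge e_*/2$, and*

$$n(x)\cdot v_{\mu,\nu}(x)+L\,(\mu+\nu)(\{x\})<0\qquad\text{for all }x\in\textstyle\bigcup_jC_j .\tag{2.7}$$

*Proof.* By (2.1) and the triangle inequality,

$$(e_*+3\eta)^2\ge\mathrm{MMD}^2(\mu,\nu_*)=e_*^2+2\int f_*\,d(\mu-\mu_*)+\mathrm{MMD}^2(\mu,\mu_*).$$

The measure $\mu$ has mass at least $\frac1{10}-\eta$ in each set $T_j\cup C_j$. On that set, $f_*$ is minimized on the support of $\lambda_{z_j}$. After these masses are matched with $\mu_*$, each of the two measures has mass $10\eta$ left over. Hence

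$$\int f_*\,d(\mu-\mu_*)\ge-20\eta\|f_*\|_\infty .$$

It follows that $\mathrm{MMD}(\mu,\mu_*)\le C\sqrt\eta$. The triangle inequality gives the first claim for small $\eta$.

Suppose (2.7) fails for arbitrarily small $\eta$. We then obtain weakly convergent sequences $\mu_l\to\mu_*$ and $\nu_l\to\nu_*$, and points $x_l\to x$ in one collar at which it fails. A small ball about $x$ has $(\mu_l+\nu_l)$-mass tending to zero. The functions $\nabla k(x_l-\cdot)$ are bounded by $L$ and converge locally uniformly away from $x$. Therefore the left side of (2.7) tends to $-n(x)\cdot\nabla f_*(x)<0$, a contradiction. ∎

**Corollary 2.6.** *Main Theorem 1 holds with $c=e_*/2$.*

*Proof.* Choose $\delta\le\eta$ so small that $\mathrm{MMD}(\mu,\mu_*)\le\delta$ implies $\int\psi_j\,d\mu>\frac1{10}-\eta$ for all $j$. This is possible because MMD convergence implies weak convergence. Let $\mathrm{MMD}(\nu,\nu_*)\le\delta$.

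(i) Choose integers $N_j$ with sum $N$ and $|N_j-N/10|\le1$. Let $X$ minimize $E_N$ over the compact set $\prod_jT_j^{N_j}$.

Sampling $N_j$ points from each $\lambda_{z_j}$ gives admissible configurations whose MMD to $\mu_*$ tends to zero. Hence $\mu_X$ satisfies (2.6) for all $N\ge N_0$, with $N_0$ independent of $\nu$. In particular, $\mathrm{MMD}(\mu_X,\nu)\ge c$.

Suppose some $x_i$ lies on $\partial T_j\subset C_j$. Moving it to $x_i-\tau n(x_i)$ is admissible for small $\tau>0$, and changes $E_N$ by

$$\frac2N\int\big[k(x_i-\tau n-y)-k(x_i-y)\big]\,d\big(\mu_X-\tfrac1N\delta_{x_i}-\nu\big)(y).$$

By dominated convergence on $\{y\ne x_i\}$, this is at most

$$\frac{2\tau}N\Big[n\cdot v_{\mu_X,\nu}(x_i)+L(\mu_X+\nu)(\{x_i\})+o(1)\Big].$$

The bound is negative by (2.7), which contradicts minimality. Thus $X$ is interior to the constraint set, and it is a local minimizer of the unconstrained problem (1.1).

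(ii) Initially $\mathrm{MMD}(\mu_0,\nu)\le e_*+2\eta$, and this bound persists by monotonicity. The functions $t\mapsto\int\psi_j\,d\mu_t$ are continuous by (1.3), and they start above $\frac1{10}-\eta$. Until one of them reaches that level, (2.7) gives

$$\nabla\psi_j\cdot v_{\mu_t,\nu}=\psi'(d_j)\,n\cdot v_{\mu_t,\nu}\ge0\quad\text{on }C_j,$$

while $\nabla\psi_j=0$ elsewhere. By (1.3) all ten functions are then nondecreasing, so none reaches the level. Hence (2.6) holds for all time, and $\mathrm{MMD}(\mu_t,\nu)\ge c$. ∎

**Remark 2.7.** Consider the $\dot H^{-s}$ discrepancy on the torus $\mathbb T^2$ with $s>7$. The map $\Phi(z)=(|\xi|^{-s}e^{-2\pi i\xi\cdot z})_{\xi\in\mathbb Z^2\setminus\{0\}}$ into $\ell^2$ has both properties in Lemma 2.1. Sections 2.2 and 2.3 then apply with points in place of spheres. Thus the smallness assumption in [6, Theorem 1.4] cannot be removed in this case, even for smooth positive densities.

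### 2.4. The energy distance in dimensions two and three

From now on $k(x)=-|x|$. Put

$$U_\mu(x)=\int\frac{d\mu(y)}{|x-y|},\qquad\vartheta(x,y)=\frac{x-y}{|x-y|},\qquad\kappa(x,y)=1-\frac{x}{|x|}\cdot\vartheta(x,y),$$

with $\vartheta(x,x)=0$. For $y\ne x$ we have $\kappa=\frac12|\vartheta-x/|x||^2$ and $|\vartheta-x/|x||\le2|y|/|x|$. Consequently

$$0\le\kappa(x,y)\le2\min(1,|y|^2/|x|^2).\tag{2.8}$$

**Lemma 2.8.** *Let $d\ge2$ and let $\nu\in\mathbb P_1$ satisfy (1.4). For any sequence of local minimizers with $N\to\infty$, a subsequence of the measures $\mu_X$ converges in $W_1$. The limit $\mu$ has no atoms, and*

$$U_\mu\le U_\nu\quad\text{and}\quad\nabla f_{\mu,\nu}=0\qquad\text{on }\operatorname{supp}\mu.\tag{2.9}$$

*Proof.* By (1.4), $\int_{B(x,r)}|x-y|^{-1}d\nu(y)\le Cr^{\gamma-1}$ uniformly in $x$. Hence $U_\nu$ is bounded and continuous, and $x\mapsto\int|x-y|\,d\nu(y)$ is $C^2$.

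Each $x_i$ is a local minimizer of

$$x\mapsto\int|x-y|\,d\nu(y)-\frac1N\sum_{j\ne i}|x-x_j| .$$

The points are distinct, since otherwise two opposite directional derivatives would have a negative sum. So the gradient vanishes at $x_i$ and the Laplacian is nonnegative there. As $\Delta|x|=(d-1)/|x|$, this reads

$$\int\vartheta(x_i,y)\,d(\mu_X-\nu)(y)=0,\qquad\frac1N\sum_{j\ne i}\frac1{|x_i-x_j|}\le U_\nu(x_i).\tag{2.10}$$

To control the tails, let $O=\{|x|>R\}$ and $M=\mu_X(O)$. Note that

$$\kappa(x,y)+\kappa(y,x)\ge2-\left|\frac x{|x|}-\frac y{|y|}\right| .$$

Two independent, identically distributed unit vectors are at mean distance at most $\sqrt2$. Also, (2.10) gives $\int\kappa(x_i,\cdot)\,d\mu_X=\int\kappa(x_i,\cdot)\,d\nu$. Together with (2.8), these facts yield

$$\Big(1-\frac1{\sqrt2}\Big)M^2\le\iint_{O\times O}\kappa\,d\mu_X\,d\mu_X\le2M\int\min\Big(1,\frac{|y|^2}{R^2}\Big)d\nu(y).$$

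The last integral is a nonincreasing function of $R$, and its integral over $(0,\infty)$ is $2\int|y|\,d\nu<\infty$. The first moments of the $\mu_X$ are therefore uniformly integrable, which gives a subsequential limit $\mu$ in $W_1$.

For $x\in\operatorname{supp}\mu$, choose particles converging to $x$. In the inequality of (2.10), truncate the kernel at height $H$ and include the term $j=i$, at a cost of $H/N$. Letting $N\to\infty$ and then $H\to\infty$ gives $U_\mu(x)\le U_\nu(x)$. In particular, $\mu$ has no atoms. Since $\vartheta$ is bounded and continuous off the diagonal, the equation in (2.10) also passes to the limit. ∎

We use the domination principle in the following form [14, Theorem 1.27]. If $\mu,\nu$ are finite positive measures on $\mathbb R^3$, with $\int U_\mu\,d\mu<\infty$ and $U_\mu\le U_\nu$ $\mu$-almost everywhere, then $U_\mu\le U_\nu$ everywhere.

**Proposition 2.9.** *Let $d=3$. If $\mu,\nu\in\mathbb P_1$ satisfy (1.4) and (2.9), then $\mu=\nu$.*

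*Proof.* Put $f=f_{\mu,\nu}$ and $g=U_\nu-U_\mu$. The domination principle gives $g\ge0$ everywhere. Neither measure has atoms, so $f\in C^1\cap W^{2,1}_{\rm loc}$. In the sense of distributions,

$$\Delta f=2g,\qquad\Delta g=4\pi(\mu-\nu).$$

Let $\Omega=\mathbb R^3\setminus\operatorname{supp}\mu$, on which $g$ is continuous. Fix $x_0\in\Omega$ and define

$$P(x)=(x-x_0)\cdot\nabla f(x)-\tfrac12|x-x_0|^2g(x).$$

This function is continuous on $\Omega$. There it satisfies

$$\begin{aligned}\Delta P&=\big[4g+2(x-x_0)\cdot\nabla g\big]-\big[3g+2(x-x_0)\cdot\nabla g-2\pi|x-x_0|^2\nu\big]\\&=g+2\pi|x-x_0|^2\nu\ \ge0 .\end{aligned}\tag{2.11}$$

We have $P\le(x-x_0)\cdot\nabla f$, and the right side vanishes on $\partial\Omega$ by (2.9). It also tends to zero at infinity. Indeed, $\nabla f\to0$ because $\mu$ and $\nu$ have equal mass. Moreover,

$$x\cdot\nabla f(x)=\int|x|\,\kappa(x,y)\,d(\mu-\nu)(y)\to0,$$

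since by (2.8) the integrand is at most $2|y|$ and tends to zero pointwise.

The maximum principle now gives $P\le0$ on $\Omega$. But $P(x_0)=0$, so the strong maximum principle forces $P=0$ near $x_0$. By (2.11), $g(x_0)=0$. As $x_0$ was arbitrary, $g=0$ on $\Omega$.

The weak gradient of a Sobolev function vanishes almost everywhere on its zero set. Applied to $\nabla f$, this gives $2g=\Delta f=0$ almost everywhere on $\operatorname{supp}\mu$. Hence $g=0$ almost everywhere, and $\mu=\nu$. ∎

*Proof of Main Theorem 2.* If the claim fails, Lemma 2.8 gives a limit $\mu\ne\nu$ satisfying (2.9). For $d=3$ this contradicts Proposition 2.9. For $d=2$, place both measures in a plane of $\mathbb R^3$. Conditions (1.4) and (2.9) persist, since the normal derivative of $f_{\mu,\nu}$ vanishes on that plane by symmetry. The same contradiction follows. ∎

**Remark 2.10.** The condition $\gamma>1$ is sharp. Let $\nu$ be the equal mixture of $\mathcal N(0,I_d)$ and a standard Gaussian on the $x_d$-axis, so that $\nu(B(x,r))\le\Lambda r$. Let $G(t)=\int|te_d-y|\,d\nu(y)$. Its derivative increases continuously and strictly from $-1$ to $1$.

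Among configurations on the axis, $E_N$ is minimized by the distinct points with $G'(t_i)=(2i-N-1)/N$. Now move nearby axial points off the axis by small distances $\rho_i$. The attraction to the isotropic component does not decrease, by symmetry and convexity. The attraction to the axial component increases by at least $c_N\sum_i\rho_i^2\log(1/\rho_i)$, while the pair terms change by $O_N(\sum_i\rho_i^2)$. Thus, for every $N$, there is a local minimizer supported on the axis, and these cannot converge to $\nu$.

## 3. Conclusion

We showed that the landscape of the energy distance depends on the dimension. For $d\in\{2,3\}$, adding particles removes every poor local minimum under a mild condition on the target. For $d\ge14$ it does not, and the gradient flow can fail even when the target and the initial measure are Gaussian mixtures. The same obstruction affects the Laplace, Gaussian and inverse multiquadric kernels. General convergence guarantees for these losses must therefore restrict the target or the initialization, or change the dynamics.

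Three questions remain: (1) to find the exact critical dimension for the energy distance; (2) to obtain a rate in Main Theorem 2, which calls for a discrete version of the domination principle; and (3) to decide whether a fixed initialization, such as a standard Gaussian, can be drawn into a trap, since our initial measures are chosen together with the target.

## References

[1] M. Arbel, A. Korba, A. Salim, and A. Gretton, *Maximum mean discrepancy gradient flow*, NeurIPS, 2019.

[2] D. Balagué, J. A. Carrillo, T. Laurent, and G. Raoul, *Dimensionality of local minimizers of the interaction energy*, Arch. Ration. Mech. Anal., 209 (2013).

[3] S. Boufadène and F.-X. Vialard, *On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy*, SIAM J. Math. Anal., 2025.

[4] J. S. Brauchart, E. B. Saff, I. H. Sloan, and R. S. Womersley, *QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere*, Math. Comp., 83 (2014).

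[5] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates, *Stationary MMD points*, ICML, 2026; arXiv:2505.20754.

[6] L. Chizat, M. Colombo, R. Colombo, and X. Fernández-Real, *Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies*, arXiv:2603.01977, 2026.

[7] M.-D. Choi, T. Y. Lam, and B. Reznick, *Real zeros of positive semidefinite forms. I*, Math. Z., 171 (1980).

[8] T. A. Driscoll and B. Fornberg, *Interpolation in the limit of increasingly flat radial basis functions*, Comput. Math. Appl., 43 (2002).

[9] R. J. Duffin, *The maximum principle and biharmonic functions*, J. Math. Anal. Appl., 3 (1961).

[10] R. Duong, V. Stein, R. Beinert, J. Hertrich, and G. Steidl, *Wasserstein gradient flows of MMD functionals with distance kernel and Cauchy problems on quantile functions*, arXiv:2408.07498, 2024.

[11] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola, *A kernel two-sample test*, J. Mach. Learn. Res., 13 (2012).

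[12] J. Hertrich, C. Wald, F. Altekrüger, and P. Hagemann, *Generative sliced MMD flows with Riesz kernels*, ICLR, 2024.

[13] A. Korba, P.-C. Aubin-Frankowski, S. Majewski, and P. Ablin, *Kernel Stein discrepancy descent*, ICML, 2021.

[14] N. S. Landkof, *Foundations of Modern Potential Theory*, Springer, 1972.

[15] T. J. Logarajah, J. Knoblauch, and L. Sharrock, *On the optimisation landscape of overparameterised weighted MMD*, arXiv:2610.19861, 2026.

[16] S. Mak and V. R. Joseph, *Support points*, Ann. Statist., 46 (2018).

[17] M. Rosenzweig, D. Slepčev, and L. Wang, *Wasserstein gradient flows of maximum mean discrepancy with energy kernels*, arXiv:2608.01182, 2026.

[18] I. Safran and O. Shamir, *Spurious local minima are common in two-layer ReLU neural networks*, ICML, 2018.

[19] G. J. Székely and M. L. Rizzo, *Energy statistics: a class of statistics based on distances*, J. Statist. Plann. Inference, 143 (2013).

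[20] H. Wendland, *Scattered Data Approximation*, Cambridge University Press, 2004.

[21] L. Xu, A. Korba, and D. Slepčev, *Accurate quantization of measures via interacting particle-based optimization*, ICML, 2022.
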